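# A short proof of the regret bound for multi-armed bandits with β-spread rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Multi-Armed Bandit problem with Temporally-Partitioned Rewards (TP-MAB) under the β-spread property of van den Broek et al. We give a short proof of their regret upper bound for the algorithm `TP-UCB-FR-G`. Instead of counting the pulls of a suboptimal arm, we bound the reward lost on that arm along every sample path and then take an expectation. No concentration inequality is applied to any suboptimal arm. The resulting bound implies the original one term by term, and the leading constant drops from 8 to 5.

## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses one of several arms with unknown reward distributions and tries to earn nearly as much as the best arm would. In the TP-MAB setting of Romano et al. [2022], the reward of a pull arrives in pieces over several rounds. The β-spread property of van den Broek et al. [2022] specifies how large each piece may be. Those authors propose the algorithm `TP-UCB-FR-G`, and their main theorem (Theorem 5.1 there) is a logarithmic upper bound on its regret. They also state a lower bound, which is false as written (Appendix A.3).

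The following example shows why the upper bound should hold. Suppose that the best arm pays 10 on average, and charge every pull of another arm 10 minus whatever that pull eventually pays. The index of this other arm can reach 10 only while its total charge is covered by its exploration bonus multiplied by its number of pulls. The index of the best arm is rarely below 10. Hence the algorithm itself limits the charge, whether or not the inferior arm is estimated accurately. The expected charge is exactly the regret due to that arm.

The contribution of this paper is to turn this observation into a complete proof, for the unchanged algorithm and under the original assumptions.

## 2 Background and Related Work

Auer et al. [2002] analyse `UCB1` by giving three possible reasons for a suboptimal pull: the best arm is underestimated, the pulled arm is overestimated, or the pulled arm has fewer samples than a threshold. Bubeck and Cesa-Bianchi [2012] give a streamlined version of this argument. Romano et al. [2022] carry it over to TP-MAB, and van den Broek et al. [2022, 2023] carry it over to β-spread rewards. In that setting the proof needs two tail bounds, a triple sum over rounds and sample sizes, and a threshold obtained by solving a quadratic inequality.

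We keep two ingredients of these proofs and derive both again: the bound on the reward that has not yet arrived, and the tail bound for the best arm. The three-way case split, the tail bound for suboptimal arms, the threshold, the quadratic and the triple sum all disappear.

Without delays, sharper analyses with leading constants below 8 are known; see Garivier and Cappé [2011]. Comparing indices with the optimal mean, as we do, is standard in that literature. Those analyses still count suboptimal pulls by summing tail probabilities of the suboptimal arm.

Our replacement for this step draws on two older ideas. The first is to combine the identity of Wald [1944] with a tangent line to a square-root boundary, a classical device in sequential analysis. Ren and Zhang [2024] use it in an auxiliary lemma on Brownian motion, although they count pulls through Gaussian tail probabilities. The second is to compare the empirical regret of an arm with a square-root allowance, which Abbasi-Yadkori et al. [2020] use to design regret-balancing algorithms.

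## 3 Problem Formulation

There are $K$ arms and $T\ge2$ rounds. A pull in round $h$ produces nonnegative partial rewards in rounds $h,\dots,h+\tau_{\max}-1$, and the agent knows which pull produced each of them. These rounds are divided into $\alpha$ consecutive *z-groups* of $\phi=\tau_{\max}/\alpha$ rounds each.

Let $Z^j_{s,k}$ be the reward in z-group $k$ of the $s$-th pull of arm $j$, and let $R^j_s=\sum_{k=1}^\alpha Z^j_{s,k}$. As usual, the reward vectors are defined for all $s\ge1$, are mutually independent, and are identically distributed for each arm. Appendix A.1 covers distributions that vary with the round.

**Definition 3.1 (β-spread).** Let $B$ be a probability mass function on $\{1,\dots,\alpha\}$, and let $\bar R^j>0$ for each arm $j$. The rewards are *β-spread* if $Z^j_{s,1},\dots,Z^j_{s,\alpha}$ are independent and $0\le Z^j_{s,k}\le B(k)\bar R^j$.

In van den Broek et al. [2022], independence of the z-groups is inherited from the α-smoothness property and is used when Hoeffding's inequality is applied. Their theorem fails without it (Appendix A.2).

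Write $\mu_j=\mathbb E[R^j_s]$, $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $*$ denote a fixed optimal arm. If $N_j(t)$ is the number of pulls of arm $j$ in the first $t$ rounds, the pseudo-regret is
$$\mathcal R_T=\sum_{i:\mu_i<\mu^*}\Delta_i\,\mathbb E[N_i(T)].$$
We abbreviate
$$b_j=\phi\bar R^j\sum_{k=1}^\alpha kB(k),\qquad v_j=(\bar R^j)^2\sum_{k=1}^\alpha B(k)^2 .$$

## 4 Solution approach: realized regret

**Definition 4.1 (Realized regret).** The realized regret of the first $n$ pulls of arm $j$ is
$$S_j(n)=\sum_{s=1}^n(\mu^*-R^j_s).$$

Rewards are nonnegative, so one pull increases $S_j$ by at most $\mu^*$. The agent decides whether to make the $s$-th pull of arm $i$ before seeing any of its reward, so the event $\{N_i(T)\ge s\}$ is independent of $R^i_s$. This gives Wald's identity:
$$\mathbb E\big[S_i(N_i(T))\big]=\sum_{s=1}^T\Delta_i\,\mathbb P(N_i(T)\ge s)=\Delta_i\,\mathbb E[N_i(T)].\tag{1}$$
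It therefore suffices to bound $S_i(N_i(T))$.

## 5 Algorithm and regret in the β-spread TP-MAB setting

### 5.1 TP-UCB-FR-G

Let $G_j(t)$ be the total reward observed from arm $j$ by the end of round $t$. The algorithm of van den Broek et al. [2022] adds a confidence term to the estimate $G_j(t)/N_j(t)$. Over a common denominator, its index is
$$u^j_t=\frac{G_j(t)+b_j+\sqrt{2v_jN_j(t)\ln t}}{N_j(t)}.\tag{2}$$

> **Algorithm 1:** `TP-UCB-FR-G`
>
> 1. In rounds $1,\dots,K$, pull each arm once.
> 2. For $t=K,\dots,T-1$, pull in round $t+1$ an arm $j$ that maximizes $u^j_t$.

**Theorem 5.1.** *For β-spread rewards and every $T\ge2$,* `TP-UCB-FR-G` *satisfies*
$$\mathcal R_T\le\sum_{i:\mu_i<\mu^*}\left(\frac{5v_i\ln T}{\Delta_i}+2b_i+3\Delta_i\right).\tag{3}$$
*In particular,*
$$\mathcal R_T\le\sum_{i:\mu_i<\mu^*}\left[\frac{4v_i\ln T}{\Delta_i}\left(1+\sqrt{1+\frac{\Delta_ib_i}{v_i\ln T}}\right)+2b_i+\Big(1+\frac{\pi^2}{3}\Big)\Delta_i\right].\tag{4}$$

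With $b_i$ and $v_i$ written out, (4) is exactly the bound of van den Broek et al. [2022]. It follows from (3) because the square root is at least 1 and $1+\pi^2/3>3$.

### 5.2 Proof of the regret upper bound

*Proof.* After rewriting the index in terms of realized regret, we proceed in three steps:

1. We show that the optimal index is rarely below $\mu^*$.
2. We bound the realized regret of a suboptimal arm on every sample path.
3. We take expectations.

#### 5.2.1 Preliminaries

The only result we quote is Theorem 2 of Hoeffding [1963]. If $X$ is a sum of independent random variables lying in intervals of lengths $l_1,\dots,l_m$, then for $y>0$,
$$\mathbb P(\mathbb E[X]-X\ge y)\le\exp\Big(-2y^2\Big/\sum_r l_r^2\Big).$$

At the end of round $t$, z-group $k$ can be unfinished only for pulls made in the last $k\phi$ rounds. The reward $P_j(t)$ that is still to arrive from arm $j$ therefore satisfies
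$$0\le P_j(t)\le\sum_{k=1}^\alpha k\phi\,B(k)\bar R^j=b_j .$$
For $t\ge K$ and $n=N_j(t)$ we have $G_j(t)+P_j(t)=n\mu^*-S_j(n)$, so (2) becomes
$$n\,(u^j_t-\mu^*)=\underbrace{b_j-P_j(t)}_{\in[0,\,b_j]}+\sqrt{2v_jn\ln t}-S_j(n).\tag{5}$$

#### 5.2.2 Deriving the upper bound

**Step 1: the optimal arm.** Let $F$ be the number of $t$ with $K\le t<T$ and $u^*_t<\mu^*$. We may assume $K\ge2$. By (5), $u^*_t<\mu^*$ forces $S_*(n)>\sqrt{2v_*n\ln t}$ for some $n\in\{1,\dots,t\}$. For fixed $n$, Hoeffding's inequality applied to the $n\alpha$ z-groups bounds the probability of this by $t^{-4}$. Hence
$$\mathbb E[F]\le\sum_{t\ge2}t^{-3}\le\tfrac14 .\tag{6}$$

**Step 2: a suboptimal arm.** Fix a suboptimal arm $i$, drop the subscript from $S_i,b_i,v_i,\Delta_i$, and put $N=N_i(T)$. Let $n$ be the largest integer in $[0,N]$ such that
$$S(n)\le b+\sqrt{2vn\ln T}.$$
It exists because $0$ qualifies.

If $n<s<N$, then pull $s+1$ of arm $i$ takes place in a round $t+1$ with $K\le t<T$ and $N_i(t)=s$. The choice of arm $i$ gives $u^*_t\le u^i_t$, while (5) and the maximality of $n$ give $u^i_t<\mu^*$. Each such $t$ is counted by $F$, so $N-n\le F+1$. Since a pull increases $S$ by at most $\mu^*$,
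$$S(N)\le b+\sqrt{2vN\ln T}+(F+1)\mu^* .\tag{7}$$

**Step 3: taking expectations.** Put $a=v\ln T/\Delta$. By the AM–GM inequality, $\sqrt{2vN\ln T}=\sqrt{2a\Delta N}\le3a+\Delta N/6$. Taking expectations in (7) and using (1) and (6), we obtain
$$\tfrac56\,\Delta\,\mathbb E[N]\le3a+b+\tfrac54\mu^* .\tag{8}$$

It remains to remove $\mu^*$. The definitions of $b$ and $v$ give $b\ge(2-B(1))\bar R^i$ and $\sqrt v\ge B(1)\bar R^i$. Since $\ln T\ge\frac12$, we also have $\sqrt v\le\sqrt{2a\Delta}\le a+\Delta$. Therefore
$$2\mu^*\le2\bar R^i+2\Delta\le b+\sqrt v+2\Delta\le a+b+3\Delta ,$$
and (8) yields
$$\Delta\,\mathbb E[N]\le\tfrac65(3a+b)+\tfrac34(a+b+3\Delta)\le5a+2b+3\Delta .$$
Summing over the suboptimal arms proves (3). ∎

## 6 Conclusions

The regret bound for `TP-UCB-FR-G` follows from one tail bound for the optimal arm and the deterministic inequality (7).

The proof gives two further facts. First, independence of the z-groups is used only in Step 1, so the z-groups within a pull of a suboptimal arm may be arbitrarily dependent. Second, using $\sqrt{2a\Delta N}\le a+\Delta N/2$ in Step 3 gives
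$$\mathcal R_T\le\sum_{i:\mu_i<\mu^*}\left(\frac{2v_i\ln T}{\Delta_i}+2b_i+\frac52\mu^*\right),$$
whose leading constant is a quarter of that in (4).

## Appendix A: Proofs of the side remarks

Nothing in this appendix is used in the proof of Theorem 5.1.

### A.1 Distributions that vary with the round

Suppose that the reward vectors are indexed by rounds and are independent and β-spread, with fixed means $\mu_j$ but possibly varying laws. Define $S_j$ from the pulls actually made. Identity (1) follows by conditioning on the past in each round, and only the tail bound in Step 1 needs another justification.

Hoeffding's lemma states that a centered variable $W$ lying in an interval of length $l$ satisfies $\mathbb E[e^{\lambda W}]\le e^{\lambda^2l^2/8}$. Applying it to each z-group, round by round, gives
$$\mathbb E\exp\big(\lambda S_*(N_*(t))-\lambda^2v_*N_*(t)/8\big)\le1 .$$
For fixed $n$, Markov's inequality with $\lambda=\sqrt{32\ln t/(v_*n)}$ gives
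$$\mathbb P\big(N_*(t)=n,\ S_*(n)>\sqrt{2v_*n\ln t}\big)\le e^{-8\ln t+4\ln t}=t^{-4}.$$
Thus (6) holds, and so does the theorem.

### A.2 Independence cannot be dropped for the optimal arm

Take $K=2$, $\alpha=128$, $\phi=1$, uniform $B$ and $\bar R^1=\bar R^2=1$. On each pull of arm 1, a single fair coin decides whether all z-groups pay $1/128$ or all pay $0$. Every z-group of arm 2 pays $1/512$. Then $\mu_1=\frac12$, $\mu_2=\frac14$, and $u^2_t\ge\frac14$ for all $t$.

Let $n=\lceil\ln T\rceil$. With probability $2^{-n}\ge\frac12T^{-\ln2}$, the first $n$ rewards of arm 1 are zero. On this event, $N_1(t)=n$ implies $u^1_t\le b_1/n+\frac18<\frac14$ once $T$ is large, so arm 1 is pulled at most $n$ times. Hence $\mathcal R_T\ge\frac18(T-n)T^{-\ln2}$, which grows polynomially in $T$.

### A.3 The lower bound is false as stated

When every $\bar R^j$ equals 1, Theorem 4.1 of van den Broek et al. [2022] asserts that each uniformly efficient policy satisfies $\liminf_{T}\mathcal R_T/\ln T\ge\kappa C$, where
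$$\kappa=\frac{2}{\alpha+1}\Big(\sum_kkB(k)\Big)\Big(\sum_kB(k)^2\Big),\qquad C=\sum_{i:\mu_i<\mu^*}\frac{\Delta_i}{KL(\mu_i,\mu^*)},$$
and $KL$ is the Bernoulli Kullback–Leibler divergence.

Regard each cumulative reward as a $[0,1]$-valued reward observed with delay $\tau_{\max}-1$. Without delay, `KL-UCB` satisfies $\limsup_T\mathcal R_T/\ln T\le C$ for all reward distributions on $[0,1]$ [Garivier and Cappé 2011, Theorem 1]. For delays of at most $\tau_{\max}$, the `QPM-D` reduction increases the regret of any policy by at most $\tau_{\max}\sum_i\Delta_i$ [Joulani et al. 2013, Theorem 6]. The combined policy is therefore uniformly efficient and satisfies $\limsup_T\mathcal R_T/\ln T\le C$ on every instance.

This contradicts the assertion whenever $\kappa>1$ and $0<C<\infty$. For $\alpha=2$, the choice $B=(0,1)$ gives $\kappa=\frac43$, and the fully supported choice $B=(0.1,0.9)$ gives $\kappa>1.03$.
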